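# The optimal shrinkage threshold and the role of the third moment for sign-invariant distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location vector $\theta\in\mathbb R^p$, $p\ge3$, is estimated from $X$ under quadratic loss. For sign-invariant exchangeable errors with finite third moment, Xu (1997) gave ranges of $a$ and $b$ in which $\{1-b/(a+\|X\|^2)\}X$ dominates $X$. We enlarge both ranges under weaker assumptions. The constant in the new lower limit for $a$ is optimal in every dimension, and the new upper limit for $b$ is optimal as $a\to\infty$. If only the covariance and a bound on a moment of order below three are known, no estimator dominates $X$ for all such errors having a density. If instead the law of $\|X-\theta\|$ is known and has a finite second moment, one shrinkage estimator dominates $X$ for all centered errors with that radial law and scalar covariance matrix.

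*Key words and phrases.* Location parameters, sign-invariant distributions, quadratic loss, James–Stein estimator, moment conditions.

## 1. Introduction

Stein (1956) showed that the usual estimator $X$ of a normal mean is inadmissible when $p\ge3$. James and Stein (1961) observed that, under a fourth moment condition,

$$\delta_{a,b}(X)=\Big\{1-\frac b{a+\|X\|^2}\Big\}X \tag{1.1}$$

improves on $X$ without normality for suitable $a$ and $b$. Brown (1966) proved inadmissibility for broad classes of distributions and losses.

Explicit constants are best understood under spherical symmetry; see Brandwein and Strawderman (1991, 2012). Shinozaki (1984) obtained them for independent, identically distributed symmetric errors, using fourth moments. Evans and Stark (1996) studied $a=1$ by Brownian embedding. Fathi, Goldstein, Reinert and Saumard (2022), who question a step in that argument, treated $a=0$. Their bounds involve a Stein kernel or a zero-bias coupling, together with inverse moments of $\|X\|$.

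The closest earlier result is Theorem 1 of Xu (1997). Put $Z=X-\theta$, $W=\|Z\|$, $\mu_i=EW^i$ and $S=\mu_3/\mu_2$. Write $X\sim\mathrm{SIE}_p(\theta)$ if the law of $Z$ is unchanged by changes of sign of the coordinates, and the $|Z_i|$ are exchangeable and almost surely nonzero. Xu proved that $\delta_{a,b}$ then dominates $X$ provided

$$a\ge a^*=\Big(\frac{2S}{p-2}\Big)^2,\qquad 0<b\le b^*=\frac{2[(p-2)a-2S\sqrt a]}{4+pa\mu_{-2}}. \tag{1.2}$$

He noted that these bounds are not optimal.

In this paper we replace the coefficient 2 of $S$ in (1.2) by its smallest possible value, reduce the constant 4 to less than $0.37$, and remove the need for $\mu_{-2}<\infty$. We also determine when the third moment is needed. From Xu and from Brandwein and Strawderman we take the method of conditioning on $W$ and then applying a covariance inequality. The worst error laws are supported on the coordinate axes. This agrees with the known extremal property of the cross-polytope among spherical 3-designs (Borodachov, 2022; Boyvalenkov et al., 2022).

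Section 2 gives the new ranges and their sharpness. Section 3 treats weaker moment conditions, and Section 4 treats concave losses and multiple observations. Section 5 discusses what remains open. The proofs are in Section 6.

## 2. Main results

Let $R(\delta,\theta)=E\|\delta(X)-\theta\|^2$. An estimator *dominates* $X$ if its risk is at most $\mu_2$ for every $\theta$ and is smaller for some $\theta$. Throughout, $p\ge3$ and $a>0$.

**Definition 1.** We write $X\sim\mathrm{CI}_p(\theta)$ (symmetric and conditionally isotropic) if $Z\overset d=-Z$, $P(Z\neq0)>0$ and $E(ZZ'\mid W)=(W^2/p)I_p$.

Sign changes make the off-diagonal conditional moments vanish, and exchangeability makes the diagonal ones equal. Hence $\mathrm{SIE}_p(\theta)\subset\mathrm{CI}_p(\theta)$.

For $p\ge4$, define

$$\rho_p=p-1+\sqrt{p(p-2)},\qquad \kappa_p=\frac{p-2}{\rho_p}.$$

Dimension three is exceptional. Let

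$$\Phi_p(t,w)=\frac{p-1}{1+t^2+w^2}-\frac{t^2-1-w^2}{(t^2-1-w^2)^2+4t^2},$$

$$\kappa_3=\sup\Big\{\frac1w\Big(1-\frac{\Phi_3(t,w)}{\Phi_3(t,0)}\Big):\ t,w>0,\ \Phi_3(t,w)<0\Big\}. \tag{2.1}$$

We prove below that $0.27<\kappa_3\le0.3$. Thus $\kappa_p<1/2$ for every $p$. Finally, put

$$c_p=\frac14+\frac1{6p^{1/3}},\qquad M_a=\frac{E[1/(a+W^2)]}{E[W^2/(a+W^2)]}.$$

**Theorem 1.** *Suppose $X\sim\mathrm{CI}_p(\theta)$ and $\mu_3<\infty$. Then $R(\delta_{a,b},\theta)<R(X,\theta)$ for every $\theta$, provided*

$$a>a_\sharp=\Big(\frac{\kappa_pS}{p-2}\Big)^2,\qquad 0<b\le b_\sharp=\frac{2[(p-2)a-\kappa_pS\sqrt a]}{c_p+paM_a}. \tag{2.2}$$

**Remark 1.** We have

$$M_a\le\min\{\mu_{-2},\ (1+S/\sqrt a)^2/\mu_2\}. \tag{2.3}$$

The first bound is the covariance inequality for $W^{-2}$ and $W^2/(a+W^2)$. The second follows from $E[W^2/(a+W^2)]\ge\mu_2/(\sqrt a+S)^2$, which is Jensen's inequality for $(\sqrt a+w)^{-2}$ under the law of $W$ weighted by $w^2$.

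Consequently (2.2) strictly contains (1.2), and $a^*/a_\sharp>16$. The second bound in (2.3) also gives a range that depends on $\mu_2$ and $\mu_3$ alone.

The next theorem shows that (2.2) is sharp in three senses, even within Xu's smaller class.

**Theorem 2.**

(i) *Let $0<\kappa<\kappa_p$. There are an $\mathrm{SIE}_p$ law with bounded $W$ and a number $a>[\kappa S/(p-2)]^2$ such that $\delta_{a,b}$ dominates $X$ for no $b>0$.*

(ii) *Under the assumptions of Theorem 1, if $\delta_{a,b}$ dominates $X$, then*

$$b\le\frac{2(p-2)\mu_2}p=\lim_{a\to\infty}b_\sharp.$$

(iii) *Let $p\ge4$ and $w>0$. Consider the $b>0$ for which $\delta_{a,b}$ dominates $X$ under all $\mathrm{SIE}_p$ laws with $W\equiv w$. If $a\le a_\sharp$, there are none. If $a>a_\sharp$, their supremum $\bar b$ satisfies*

$$b_\sharp\le\bar b\le(1+Cp^{-1/3})\,b_\sharp,$$

*where $C$ is an absolute constant.*

By comparison, $b^*$ tends to $2(p-2)/(p\mu_{-2})$ as $a\to\infty$. This is below the optimal limit in (ii) unless $W$ is constant.

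**Example 1.** Let $Z$ be uniform on the unit ball and take $a=1$. Table 1 compares $b^*$ with $b_\sharp$, where $M_1$ is conservatively replaced by $\mu_{-2}$. The last row is the bound of Brandwein and Strawderman (1991), which requires spherical symmetry.

*Table 1. Bounds for $b$ when $a=1$*

| $p$ | 4 | 6 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Xu (1997) | 0.048 | 0.342 | 0.746 | 1.227 | 1.642 |
| Theorem 1 | 0.408 | 0.779 | 1.183 | 1.557 | 1.814 |
| Spherical bound | 0.500 | 0.889 | 1.280 | 1.620 | 1.843 |

**Example 2.** Let the $Z_i$ be independent random signs and let $p=10$. Then $a^*=0.625$ and $a_\sharp\approx0.031$. At $a=1$ we have $b^*\approx0.67$ and $b_\sharp\approx9.93$.

## 3. Extensions to weaker moments and to general estimators

By (2.3), if $\mu_2$ is known and $\mu_3$ has a known bound, one estimator dominates $X$ for all $\mathrm{CI}_p$ laws. A bound of lower order does not suffice, whatever estimator is used. Let $N\sim N(0,I_p)$.

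**Theorem 3.** *Let $\psi\ge0$ be continuous on $(0,\infty)$, with $\psi(w)=o(w^3)$ as $w\to\infty$ and $\psi(w)=O(w^{-2})$ as $w\to0$. Fix $C_0>E\psi(\|N\|)$. Let $\mathcal P$ be the class of $\mathrm{SIE}_p(0)$ laws having a density, covariance matrix $I_p$ and $E\psi(W)\le C_0$. If $R(\delta,\theta)\le R(X,\theta)$ for every $\theta$ and every error law in $\mathcal P$, then $\delta(x)=x$ almost everywhere.*

For example, one may take $\psi(w)=w^{-2}+w^q$ with $2<q<3$.

The situation changes when the whole law of $W$ is known. The third moment can then be dropped, as can all symmetry, while the law of the direction of $Z$ remains unknown. We use estimators of the form introduced by Baranchik (1970), with a function $r$ that need not be monotone.

**Theorem 4.** *Let $F$ be a distribution on $[0,\infty)$ with second moment $0<\mu_2<\infty$. There is a function $r$ with values in $[0,1]$, vanishing near zero and depending only on $F$ and $p$, such that*

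$$\delta(X)=\Big\{1-\frac{\mu_2}{12p}\,\frac{r(\|X\|^2)}{\|X\|^2}\Big\}X$$

*dominates $X$ simultaneously for all error laws with $EZ=0$, $EZZ'=(\mu_2/p)I_p$ and $\|Z\|\sim F$. In particular, it does so for all $\mathrm{SIE}_p$ laws with $W\sim F$.*

## 4. Concave losses and multiple observations

Let $l$ be nondecreasing, concave and differentiable, with $El(W^2)<\infty$ and $0<El'(W^2)<\infty$. As in Brandwein and Strawderman (1980) and Xu (1997), we use

$$l(W^2)-l(\|\delta-\theta\|^2)\ge l'(W^2)\,(W^2-\|\delta-\theta\|^2).$$

Weighting the error law by $l'(W^2)$ preserves symmetry and conditional isotropy. Hence Theorem 1 holds for the loss $l(\|\delta-\theta\|^2)$ when $S$ and $M_a$ are computed under the weighted law, provided that law has a positive, finite third moment.

The mean of independent $\mathrm{SIE}_p(\theta)$ observations has an error law invariant under signed permutations, so it belongs to $\mathrm{CI}_p(\theta)$. Theorem 1 therefore applies to it, with the moments of its own error.

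## 5. Discussion

Theorems 1 and 2 determine the best constant in the lower limit for $a$. For $b$, they give the exact limit as $a\to\infty$ and a bound that is asymptotically exact as $p\to\infty$ over laws with constant $W$. We have not found the exact upper limit for $b$ at fixed $a$ and $p$, nor a closed form for $\kappa_3$.

Theorems 3 and 4 show that the third moment in Xu's theorem is the price of knowing only moments of $W$. The function $r$ in Theorem 4 is given by a convergent series, and its gain may be small. Xu also asked for conditions on a general field $g$ under which $X+bg(X)$ dominates $X$. We do not settle that question.

## 6. Proofs

Dividing $X$ by $\sqrt a$ reduces Theorems 1 and 2 to the case $a=1$. Put

$$t=\|\theta\|,\quad B=1+t^2,\quad \beta=B+W^2,\quad e=B-W^2,\quad Y=2\theta'Z,$$

$$Q=1+\|X\|^2=\beta+Y,\qquad D=\beta^2-4t^2W^2=e^2+4W^2,\qquad \Delta=\beta^2-Y^2\ge D.$$

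We also regard $\beta$, $e$ and $D$ as functions of a value $w$ of $W$. Then

$$R(X,\theta)-R(\delta_{1,b},\theta)=b(L-bJ),\qquad L=E\frac{2Z'X}Q,\quad J=E\frac{\|X\|^2}{Q^2}. \tag{6.1}$$

Given $W$, the variable $Y$ is symmetric and $E(Y^2\mid W)=4t^2W^2/p$. Since $2Z'X=Q-e$, averaging over the sign of $Y$ gives

$$E\Big(\frac{2Z'X}Q\,\Big|\,W\Big)=\frac{2W^2}\beta-\frac e\beta E\Big(\frac{Y^2}\Delta\,\Big|\,W\Big)\ge\frac{2W^2}{p\beta}\{p-2-H(W)\}, \tag{6.2}$$

where $H(w)=2e_+t^2/D-2$.

If $e\le0$, then $H=-2$. If $e>0$, substituting $t^2=e+w^2-1$ gives

$$H=\frac{2(w^2-1)e-8w^2}{e^2+4w^2},\qquad H\le\frac{2(w^2-1)}e,\qquad \frac{p-2-H}\beta=\Phi_p(t,w). \tag{6.3}$$

In particular, $H\le2y/(1-y)$ whenever $y=w^2/B<1$.

Let $m(w)=(w-1)_+^2/(2w)$, with $m(0)=0$. For $w>1$ and $e>0$,

$$m(w)-H(w)=\frac{[(w-1)e-2w(w+1)]^2}{2wD}. \tag{6.4}$$

Hence $H\le m$ everywhere. Note also that $m(w)/w$ is nondecreasing.

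**Lemma 1.** *We have $0.27<\kappa_3\le0.3$. If $V\ge0$ has mean $S$ and $\kappa_pS\le p-2$, then*

$$E\frac{p-2-H(V)}{B+V^2}\ge(p-2-\kappa_pS)\,E\frac1{B+V^2}. \tag{6.5}$$

**Proof.** If $H(V)\le\kappa_pV$ almost surely, (6.5) follows from the covariance inequality. We use this fact in both parts of the proof.

*The case $p\ge4$.* Write $\rho=\rho_p>5$, $\kappa=\kappa_p$ and $K=p-2\ge2$. Then $K=m(\rho)=\kappa\rho$, $S\le\rho$, and $H(w)\le\kappa w$ for $w\le\rho$. If $B\le\rho^2$, then $H=-2$ for $w>\rho$, and we are done.

Assume $B>\rho^2$. We find $\lambda$ such that

$$\frac{H(w)-K}{B+w^2}\le\lambda(w-\rho)\qquad\text{for all }w\ge0. \tag{6.6}$$

Suppose first that $B\le\rho^2(\rho-1)/2$, and take $\lambda=(1-\rho^{-2})/[2(B+\rho^2)]$. For $w\ge1$,

$$\lambda(w-\rho)-\frac{m(w)-K}{B+w^2}=\frac{(w-\rho)^2\,[w(w+\rho)(\rho^2-1)-B-\rho^2]}{2w\rho^2(B+\rho^2)(B+w^2)}.$$

This is nonnegative because $B+\rho^2\le\rho^2(\rho+1)/2\le(\rho+1)(\rho^2-1)$. For $w<1$, (6.6) follows from $H\le0$, $\lambda\le\kappa/B$ and $\rho B\ge(\rho-w)(B+w^2)$.

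Suppose next that $B>\rho^2(\rho-1)/2$, and take $\lambda=\kappa/B$. With $y=w^2/B$, (6.6) becomes $H\le\kappa[w+(w-\rho)y]$. There are three cases.

- If $w\ge\rho$ and $y\ge1/2$, then $H\le m(w)\le\kappa w+(w-\rho)/\rho$, and $1/\rho=\kappa/K\le\kappa y$.
- If $w\ge\rho$ and $y<1/2$, then $H\le2\le K\le\kappa w$.
- If $x=w/\rho<1$, then $y\le x^2/2$. Hence $H\le2x^2\le K[x-(1-x)y]$, as required.

This proves (6.6). We may now assume $P(V>\rho)>0$. Let $q$ be the quantile function of $V$. Since $S\le\rho$, continuity gives $u_0\in[0,1)$ such that $q$ has average $\rho$ on $(u_0,1)$. Define $\tilde q=q$ on $(0,u_0]$ and $\tilde q=\rho$ on $(u_0,1)$. Then $\tilde q$ is nondecreasing and has integral $S$.

Use $H(w)\le\kappa w$ on the first interval and integrate (6.6) over the second. The covariance inequality then gives

$$E\frac{H(V)}{B+V^2}\le\kappa\int_0^1\frac{\tilde q}{B+q^2}\le\kappa S\,E\frac1{B+V^2},$$

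which is (6.5).

*The case $p=3$.* Write $\Phi=\Phi_3(t,w)$ and $\Phi_0=\Phi_3(t,0)=(B+2)/B^2$. We have $\Phi<0$ exactly when $H>1$. At $t^2=39$ and $w=5$, we have $\Phi=-3/325$ and $\Phi_0=21/800$. Thus $\kappa_3\ge123/455>0.27$.

For the upper bound, suppose $H>1$ and put $k=m(w)+1=(w+w^{-1})/2$. From $H\le2y/(1-y)$ we obtain $B/\beta\le(H+2)/(2H+2)$. Since $\Phi_0\ge1/B$, $H\le k-1$ and $kw\ge2k^2-1$,

$$\frac1w\Big(1-\frac\Phi{\Phi_0}\Big)\le\frac{H(H+3)}{2w(H+1)}\le\frac{k^2+k-2}{2(2k^2-1)}<0.3.$$

We turn to (6.5). By (6.3), $H>1$ implies $3e^2-2(B+5)e+12B<0$. The discriminant is $4(B-1)(B-25)$, so this requires $B>25$.

If $B\le25$, it follows that $H\le\min(m,1)$. As $m(2+\sqrt3)=1$, we get $H(w)\le(2-\sqrt3)w\le\kappa_3w$, and we are done.

For $B>25$ we claim that

$$\frac{1-H(w)}{B+w^2}\ge\Phi_0\,(1-\kappa_3w)\qquad\text{for all }w\ge0. \tag{6.7}$$

If the left side is negative, this is the definition of $\kappa_3$. If it is nonnegative and $w\ge100/27$, the claim is immediate. It remains to show, for $w\le100/27$, that

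$$1-H\ge(1+2/B)(1+y)(1-0.27w).$$

For $w\le1$, (6.3) gives

$$1-H\ge1+2/B-2y\ge(1+2/B)(1+y)(1-3y),$$

and $3y\le0.27w$.

For larger $w$, the factor $(1+2/B)(1+y)$ is at most $1.35$ on $[1,2.5]$ and at most $1.68$ on $[2.5,100/27]$. The function $1-m$ is concave on these intervals, so it suffices to check their endpoints:

$$1-m(1)=1>1.35\times0.73,\qquad 1-m(2.5)=0.55>1.68\times0.325,\qquad 1-m(100/27)>0.$$

This proves (6.7). Taking expectations and using $\Phi_0\ge1/B$ gives (6.5). □

**Lemma 2.** *If $X\sim\mathrm{CI}_p(\theta)$, then $E(\|X\|^2/Q^2\mid W)\le(1+c_pW^2/p)/\beta$, with strict inequality when $W>0$.*

**Proof.** Averaging $Q^{-1}-Q^{-2}$ over the sign of $Y$ gives

$$\beta E\Big(\frac{\|X\|^2}{Q^2}\,\Big|\,W\Big)=1-\frac1\beta+E\Big[Y^2\Big\{\frac{1-1/\beta}\Delta-\frac{2\beta}{\Delta^2}\Big\}\,\Big|\,W\Big]. \tag{6.8}$$

Put $x=\Delta/\beta$ and $d=2t^2-\beta$. The expression in braces, multiplied by $4t^2$, is at most

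$$2(1+d/\beta)(x-2)_+/x^2. \tag{6.9}$$

If $d\le0$, then (6.9) is at most $1/4$, and the lemma follows.

If $d>0$, then $W^2<\beta/2$ and $\Delta\ge D=d^2+4t^2\ge d^2+2\beta$. Hence $d\le\sqrt{\beta(x-2)}$. Since $(x-2)^{3/2}/x^2<1/4$, (6.9) is at most $1/4+1/(2\sqrt\beta)$. Using $1/\beta\ge2W^2/\beta^2$, we bound (6.8) by

$$1+\frac{W^2}p\Big(\frac14+\frac1{2\sqrt\beta}-\frac{2p}{\beta^2}\Big).$$

Finally, $\max_{u\ge0}(u/2-2pu^4)=\tfrac38(16p)^{-1/3}<p^{-1/3}/6$. □

**Proof of Theorem 1.** Let $\Lambda=E(W^2/\beta)>0$. Apply Lemma 1 with $V$ distributed as $W$ weighted by $w^2/\mu_2$, so that $EV=S$. By (6.2),

$$L\ge(2/p)(p-2-\kappa_pS)\Lambda.$$

Under the law of $W$ weighted by $(1+w^2)^{-1}$, apply the covariance inequality to the nondecreasing functions $w^2$ and $(1+w^2)/(B+w^2)$. This gives $E(1/\beta)\le M_1\Lambda$. Lemma 2 then yields

$$J<(M_1+c_p/p)\Lambda.$$

Thus $L-bJ>0$ under (2.2), and (6.1) completes the proof. □

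**Proof of Theorem 2.** Call an error law *axial* if $Z/W$ is independent of $W$ and uniform on the $2p$ signed coordinate vectors. For such a law, with $\theta$ on a coordinate axis, $\Delta=D$ whenever $Y\ne0$. Hence the equality in (6.2) gives

$$L=(2/p)E[W^2\Phi_p(t,W)]. \tag{6.10}$$

Now take a unit vector $v$ with nonzero coordinates, and let $Z/W$ be a uniformly chosen signed permutation of $v$. This is an $\mathrm{SIE}_p$ law with the same $W$. For bounded $W$, its values of $L$ and $J$ converge to the axial ones as $v$ approaches an axis. So a strict inequality $L<0$ or $L<bJ$ for an axial law also holds for some $\mathrm{SIE}_p$ law.

If $W\equiv w>1$, choose $t^2=(w^2+1)(w+1)/(w-1)$. Then (6.4) vanishes, and the axial law has

$$L=\frac{2w^2}{p\beta}\{p-2-m(w)\},\qquad \beta=\frac{2w(w^2+1)}{w-1},\qquad D=\frac{8w^2(w^2+1)}{(w-1)^2}. \tag{6.11}$$

(i) For $p\ge4$, take $w>\rho_p$ with $\kappa w<p-2$. Then $L<0$ by (6.11).

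For $p=3$, choose $(t,w)$ at which the expression in (2.1) exceeds $\kappa$. We can then choose $\pi\in(0,1)$ with

$$\kappa\pi w<1,\qquad (1-\pi)\Phi_3(t,0)+\pi\Phi_3(t,w)<0.$$

Let $W$ take two values $w_0$ and $w$, with probabilities chosen so that its $w^2$-weighted law gives them masses $1-\pi$ and $\pi$. For small $w_0>0$, we have $\kappa S<1$, and $L<0$ by (6.10).

(ii) Let $\theta=tu$ with $\|u\|=1$, and let $t\to\infty$. Then $t^2eY^2/(\beta\Delta)\to4(u'Z)^2$ pointwise. Since $t^2\le|e|+W^2$, this quantity is bounded in absolute value by

$$4W^2|e|t^2/D\le4W^2(1+W/4).$$

By (6.2) and dominated convergence, $t^2L\to2\mu_2-4\mu_2/p$. Fatou's lemma gives $\liminf t^2J\ge1$. The bound on $b$ follows from (6.1). The limit of $b_\sharp$ follows from $M_a\to1/\mu_2$.

(iii) The condition $a\le a_\sharp$ means $w\ge\rho_p$. Then (6.11) gives $L\le0<J$, so no $b>0$ works.

Let $w<\rho_p$. Here $b_\sharp=2w^2(p-2-\kappa_pw)/(p+c_pw^2)$, and $\bar b\ge b_\sharp$ by Theorem 1. If $w\le p^{1/4}$, part (ii) gives $\bar b/b_\sharp\le1+O(p^{-1/2})$.

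If $w>p^{1/4}$, then (6.8) and (6.11) give

$$\beta J=1-\frac1\beta+\frac{w^2-1}{2p}\Big(\frac{w+1}{2w}-\frac1\beta\Big)\ge(1-w^{-2})\Big(1+\frac{w^2}{4p}\Big),$$

because $\beta\ge\max(w^2,2w)$. Also,

$$p-2-m(w)=m(\rho_p)-m(w)\le(\rho_p-w)/2=(p-2-\kappa_pw)/(2\kappa_p).$$

Since $\bar b\le L/J$, we conclude that

$$\frac{\bar b}{b_\sharp}\le\frac{4c_p}{2\kappa_p(1-p^{-1/2})}=1+O(p^{-1/3}).\qquad\square$$

**Proof of Theorem 3.** For a vector field $g$, put $\bar g(x)=Eg(x+N)$ and

$$\Gamma_P(\theta)=E_P[2Z'g(\theta+Z)-\|g(\theta+Z)\|^2].$$

This is the risk reduction of $X-g(X)$. Let $\mathcal C$ consist of the fields that are bounded by $2p$, are $2p$-Lipschitz, and satisfy $\Gamma_P\ge0$ for all $P\in\mathcal P$. This set is convex, translation invariant and compact under locally uniform convergence.

Suppose $\delta(x)=x-g_0(x)$, where $g_0$ is not almost everywhere zero. The normal law belongs to $\mathcal P$, so $E\|g_0(\theta+N)\|^2\le4p$ for all $\theta$. The Cauchy–Schwarz and Jensen inequalities give $\bar g_0\in\mathcal C$. Completeness of the normal family gives $\bar g_0\ne0$.

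Among all pairs consisting of a nonzero $g\in\mathcal C$ and a subspace $\mathcal V$ along which $g$ is constant, choose one with $\dim\mathcal V$ maximal.

*Step 1: averages outside $\mathcal V$ vanish.* If $v\notin\mathcal V$, then

$$\frac1T\int_0^Tg(x+sv)\,ds\to0\quad\text{uniformly in }x,\text{ as }T\to\infty. \tag{6.12}$$

Otherwise, translates of these averages would have a nonzero limit point in $\mathcal C$ that is constant along $\mathcal V+\mathbb Rv$, contradicting maximality. The same convergence follows for $\bar g$.

Consequently, if $f$ is continuous with compact support and $\Pi$ is a matrix whose range is not contained in $\mathcal V$, then

$$\int f(\xi)\,\bar g(x+n\Pi\xi)\,d\xi\to0\qquad(n\to\infty). \tag{6.13}$$

To see this, choose $y$ with $\Pi y\notin\mathcal V$ and substitute $\xi+sy/n$ for $\xi$. For $0\le s\le T$, this changes $f$ by $o(1)$ in $L^1$. Average over $s$, let $n\to\infty$, and then apply (6.12).

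*Step 2: perturbing the normal law.* Fix $x$ and a unit vector $u\perp\mathcal V$. (If $\mathcal V=\mathbb R^p$, go directly to Step 3.) Choose a smooth $\omega$ with $\int\omega^2=1$, supported in $\{1\le\|\xi\|\le2,\ u'\xi>0\}$ and invariant under orthogonal maps fixing $u$. Then $\int\omega^2\xi\|\xi\|^{-2}d\xi=cu$ for some $c>0$.

Let $\mathcal G$ be the group of signed permutation matrices. For $A>0$ and $\xi$ in the support of $\omega$, put $\varepsilon=A/(n^3\|\xi\|^2)$, $\eta=2A/(pn)$ and

$$P_\xi=(1-\eta-\varepsilon)N(0,I_p)+\eta N(0,I_p/2)+\frac\varepsilon{|\mathcal G|}\sum_{\gamma\in\mathcal G}N(n\gamma\xi,I_p).$$

For large $n$, this is an $\mathrm{SIE}_p$ law with covariance matrix $I_p$. The growth conditions on $\psi$, together with the boundedness of $E\|y+N\|^{-2}$ in $y$, give $E_{P_\xi}\psi(W)\to E\psi(\|N\|)$ uniformly in $\xi$. Thus $P_\xi\in\mathcal P$ for large $n$.

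Write $\Gamma_v$ for the risk reduction under $N(0,vI_p)$. At $\theta=x-n\xi$, boundedness of $g$ gives

$$0\le(1-\eta)\Gamma_1(\theta)+\eta\Gamma_{1/2}(\theta)+\frac{2A}{n^2|\mathcal G|}\sum_\gamma\frac{(\gamma\xi)'\bar g(x+n(\gamma-I_p)\xi)}{\|\xi\|^2}+O(An^{-3}). \tag{6.14}$$

Give $\xi$ the density $\omega^2$, and let $\pi$ be the resulting density of $\theta$. Stein's identity and integration by parts yield the familiar Bayesian information bound

$$\int\Gamma_v\pi=E\int\big[-2v\,g(\theta+\sqrt vN)'\nabla\pi(\theta)-\|g(\theta+\sqrt vN)\|^2\pi(\theta)\big]d\theta\le\frac{4v^2}{n^2}\int\|\nabla\omega\|^2.$$

Average (6.14) over $\xi$, multiply by $n^2$ and let $n\to\infty$. By (6.13), only those $\gamma$ with $\operatorname{range}(\gamma-I_p)\subset\mathcal V$ contribute to the sum. For each of them, $\gamma u-u\perp u$, which forces $\gamma u=u$. Each such term therefore contributes $c\,u'\bar g(x)$. If there are $k\ge1$ of them, then

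$$0\le4\int\|\nabla\omega\|^2+\frac{2Akc}{|\mathcal G|}\,u'\bar g(x).$$

Letting $A\to\infty$ gives $u'\bar g(x)\ge0$. The same argument applies to $-u$, so $\bar g(x)\in\mathcal V$.

*Step 3: conclusion.* The field $\bar g$ takes values in $\mathcal V$ and is constant along $\mathcal V$. Hence $\operatorname{div}\bar g=0$. Stein's identity gives $0\le\Gamma_1(\theta)=-E\|g(\theta+N)\|^2$, contradicting $g\ne0$. □

**Proof of Theorem 4.** Rescale so that $EZZ'=I_p$, and put $b=1/12$. All constants and limits below are uniform over the error laws in the theorem. Let $s=\|X\|$, $\theta=tu$ with $\|u\|=1$, and $\zeta=u'Z$. Define

$$\varphi_\tau(s)=\tau^{1/2}s^{-5/2}1_{\{s>\tau\}},\qquad \ell=2Z'X-b=s^2+W^2-t^2-b,\qquad G_\tau=E[\varphi_\tau(s)\ell].$$

For probability weights $\pi_j$, set $r(s^2)=s^2\sum_j\pi_j\varphi_{\tau_j}(s)$. Then $0\le r\le1$, and therefore

$$R(X,\theta)-R(\delta,\theta)\ge b\sum_j\pi_jG_{\tau_j}. \tag{6.15}$$

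We show that, for large $\tau$, $G_\tau$ has a gain near $t=\tau$ and only a small total loss elsewhere.

*Step 1: the gain.* If $t^2\le\tau^2-b$, then $\varphi_\tau(s)\ell\ge0$ pointwise.

Choose $K$ with $E[W^2;W>K]\le1/2$, and put $h=1/(16K)$. Then $E|\zeta|\ge1/(2K)$, so $E\zeta_+\ge4h$. The Cauchy–Schwarz inequality gives $P(\zeta>2h)\ge4h^2$. Hence the event $\{\zeta>2h,\ W\le\tau\}$ has probability at least $2h^2$ for large $\tau$.

If $\tau-2h\le t<\tau-h$, then on this event $\tau<s\le2\tau$ and $\ell\ge h\tau$. So there is $c>0$ such that, for large $\tau$,

$$tG_\tau\ge c\qquad\text{whenever }\tau-2h\le t<\tau-h. \tag{6.16}$$

*Step 2: the loss.* Let $t^2>\tau^2-b$. For large $\tau$, this implies $t\ge\tau-h\ge\tau/2$. On $\{W\le\varepsilon t\}$, where $\varepsilon\le1/2$, Taylor's formula gives

$$t^{5/2}s^{-5/2}Z'X=t\zeta+W^2-\tfrac52\zeta^2+O(\varepsilon W^2).$$

Also $t\,|E[\zeta;W\le\varepsilon t]|\le\varepsilon^{-1}E[W^2;W>\varepsilon t]\to0$. Thus

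$$t^{5/2}E[s^{-5/2}\ell;\,W\le\varepsilon t]\ge2p-5-2^{5/2}b-C\varepsilon-o(1).$$

Fix $\varepsilon$ so small that the right side is positive for large $\tau$.

To obtain the contribution of $\{W\le\varepsilon t\}$ to $G_\tau$, we must remove the part where $s\le\tau$. On that part, $\ell\le W^2$ and $s\ge\tau/4$. Moreover, $\ell>0$ there requires $t^2<\tau^2+W^2$, which implies $t<2\tau$, $W\le\tau$ and $t\le\tau+W^2/\tau$.

On $\{W>\varepsilon t\}$, we have $s\ge|t-W|$, and $\ell\ge-3Ws$ whenever $s>\tau$. Hence

$$t\varphi_\tau(s)\ell\ge-3\varepsilon^{-1}W^2k_\tau(t-W),\qquad k_\tau(v)=\tau^{1/2}\max(\tau,|v|)^{-3/2}.$$

Combining these bounds with Step 1, we have $tG_\tau\ge-\nu_\tau(t)$ for every $t$, where

$$\nu_\tau(t)=\frac C\tau E[W^2;\ W\le\tau,\ \tau-h\le t\le\tau+W^2/\tau]+CE[W^2k_\tau(t-W);\ W>\varepsilon\tau/2].$$

This function depends on the error law only through $F$.

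The function $k_\tau$ is unimodal, with integral 6 and maximum $1/\tau$. Therefore, for any disjoint intervals $T_i$ of length $h$,

$$\sum_i\sup_{T_i}\nu_\tau\le\frac{C'}\tau+\frac{C'}{\tau^2}E[W^4;W\le\tau]+C'E[W^2;W>\varepsilon\tau/2]. \tag{6.17}$$

The right side tends to zero as $\tau\to\infty$, by dominated convergence.

*Step 3: the weights.* Choose $\tau_0$ so large that the preceding estimates hold, and (6.17) is at most $c/2$, for all $\tau\ge\tau_0$. For $j\ge0$, put

$$\tau_j=\tau_0+jh,\qquad T_j=[\tau_j-2h,\ \tau_j-h).$$

The nonnegative matrix $\mathcal N$ with entries $\mathcal N_{ij}=c^{-1}\sup_{T_i}\nu_{\tau_j}$ has column sums at most $1/2$. Let $v=(2^{-i})_{i\ge0}$. The series $\pi=\sum_{k\ge0}\mathcal N^kv$ defines a positive summable sequence with $\pi-\mathcal N\pi=v$.

For $t\in T_i$, (6.16) and Step 2 give

$$t\sum_j\pi_jG_{\tau_j}\ge c\{\pi_i-(\mathcal N\pi)_i\}=c\,2^{-i}>0.$$

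For $t<\tau_0-2h$, every $G_{\tau_j}$ is nonnegative by Step 1. Normalizing $\pi$ and applying (6.15) completes the proof. □

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

Borodachov, S. (2022). Min-max polarization for certain classes of sharp configurations on the sphere. arXiv:2203.13756.

Boyvalenkov, P., Dragnev, P., Hardin, D., Saff, E. and Stoyanova, M. (2022). On polarization of spherical codes and designs. arXiv:2207.08807.

Brandwein, A. C. and Strawderman, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* **8** 279–284.

Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

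Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

Evans, S. N. and Stark, P. B. (1996). Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. *Ann. Statist.* **24** 809–815.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50** 2737–2766.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. *Ann. Statist.* **12** 322–335.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

Xu, J.-L. (1997). Simultaneous estimation of location parameters for sign-invariant distributions. *Ann. Statist.* **25** 2259–2272.
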